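\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ci}{C_{\rm ind}}
\newcommand{\Cn}{C_{\rm neg}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }

\title{Pinsker's theorem for fixed design regression\\ with pairwise NQD errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed design regression model $Y_{nk}=g(x_{nk})+\eps_{nk}$, $1\le k\le n$, where the errors are pairwise negatively quadrant dependent (NQD) and their joint law is unknown. We find the exact asymptotics of the minimax mean integrated squared error over a Sobolev ball, among all estimators. The answer differs from Pinsker's formula in two ways: Fisher information is replaced by antitonic information, and Pinsker's constant by the value of a new extremal problem. It follows that negative dependence costs nothing if and only if the error density is log-concave, the dimension is at most two, and the smoothness does not exceed a threshold smaller than two. The formula also covers continuous densities with infinite Fisher information, for which negative dependence slows the rate of convergence. Pairwise independence, in contrast, costs nothing when the Fisher information is finite.
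\end{abstract}

\section{Introduction}

A basic question in regression analysis is how much accuracy is lost when the errors are not independent. We study it in the fixed design model
\[
Y_{nk}=g(x_{nk})+\eps_{nk},\qquad 1\le k\le n,
\]
with known design points $x_{nk}$, random errors $\eps_{nk}$ and an unknown function $g$. The customary estimator is a linear smoother
\begin{equation}\label{lin}
g_n(x)=\sum_{k=1}^n\omega_{nk}(x)Y_{nk}.
\end{equation}

Consistency of \eqref{lin} was proved by Georgiev \cite{Ge} for independent errors, by Liang and Jing \cite{LJ} for negatively associated (NA) errors, and by Yang et al.\ \cite{Ya} for negatively orthant dependent (NOD) errors. Shen \cite{Sh} and He \cite{He}, among others, treated widely orthant dependent errors. Shi, Chen and Zhou \cite{SCZ} obtained mean and weak consistency under the following condition, which is implied by NA, by NOD and by pairwise independence.

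\head{Definition 1.1.} \cite{Le} Random variables $X_1,\dots,X_n$ are pairwise NQD if
\[
P(X_k\le s,\,X_l\le t)\le P(X_k\le s)P(X_l\le t)\quad\text{for all }k\ne l\text{ and }s,t\in\R.
\]

These results are upper bounds for particular estimators, and they suggest that negatively dependent errors are no worse than independent ones. Indeed, the proof in \cite[(4.2)]{SCZ} bounds the variance of \eqref{lin} by its value under independence. That step needs weights of one sign, as one sees from $\eps_2=-\eps_1$ with weights $1,-1$. A factor $2$ repairs it (Lemma 2.1), so consistency is unaffected. But efficient estimators in general use weights of both signs and nonmonotone functions of the data. So it remains to decide whether negative dependence makes the problem itself harder.

For independent errors the difficulty of the problem is known exactly. Pinsker \cite{Pi} found the sharp minimax constant in Gaussian white noise. It was carried over to regression by Nussbaum \cite{Nu} and Golubev and Nussbaum \cite{GN}, and Efromovich \cite{Ef} treated general laws through their Fisher information. For unknown dependence, Portnoy \cite{Po} optimized M-estimators of location under moving average perturbations, and Wiens \cite{Wi} gave covariance classes in linear models for which independence is least favourable. We know of no earlier sharp minimax bound for nonparametric regression over a class of negatively dependent errors.

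We prove such a bound. Let $g$ range over a Sobolev ball of smoothness $\beta>d/2$ in dimension $d$, and let the errors have a continuous density $f$ with regular tails. Then
\begin{equation}\label{ratio}
\frac{\text{minimax risk under pairwise NQD errors}}{\text{minimax risk under independent errors}}
\longrightarrow\frac{\Cn}{\Ci}\Big(\frac{I(f)}{i^*(f)}\Big)^{2\beta/(2\beta+d)}.
\end{equation}
Here $I(f)\le\infty$ is the Fisher information, $\Ci$ is Pinsker's constant, and $\Cn$ is defined in \eqref{const}. The number $i^*(f)$ is the antitonic information of Feng, Kao, Xu and Samworth \cite{FKXS}. They showed that it governs the best \emph{convex} M-estimator in linear regression with independent errors. In \eqref{ratio} it limits \emph{every} estimator. We also determine exactly when the limit equals one.

The main step is the construction of pairwise NQD errors which have density exactly $f$, yet reveal almost nothing beyond a negatively correlated Gaussian field at noise level $1/i^*(f)$. The other tools are known. They are the saddle point method of robust filtering \cite{KP}, the van Trees approach to Pinsker's bound \cite{BL,GL}, one-step scoring as in \cite{Ef}, and Latin hypercube sampling \cite{MBC}. The smoothness threshold comes from a classical problem of Kuttner \cite{Ku} and Golubov \cite{Go}.

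Section 2 contains lemmas and assumptions. The main results are stated in Section 3 and proved in Section 4.

\section{Some lemmas and basic assumptions}
\subsection{Some lemmas}

Throughout, $M$ is a constant independent of $n$, whose value may change from line to line.

\head{Lemma 2.1.} \emph{(1) \cite{Le} Square integrable nondecreasing functions of the two members of an NQD pair have nonpositive covariance. A normal pair with nonpositive correlation is NQD.}

\emph{(2) If $\zeta_1,\dots,\zeta_n$ are centred, with variances at most $v$ and nonpositive covariances, then $E|\sum a_k\zeta_k|^2\le2v\sum|a_k|^2$ for all complex $a_k$.}

\pf{Lemma 2.1(2)} For nonnegative $a_k$ the bound holds without the factor $2$. Split real coefficients into positive and negative parts, and complex ones into real and imaginary parts.\qed

Fix $d\ge1$, $\beta>d/2$ and $L>0$. For a function $u$ on the torus $[0,1)^d$, let $\hat u(j)$, $j\in\Z^d$, be its Fourier coefficients and $\|u\|$ its $L^2$ norm. Put
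\[
\langle j\rangle=(1+|2\pi j|^2)^{1/2},\qquad \|u\|_\beta^2=\sum_j\langle j\rangle^{2\beta}|\hat u(j)|^2,
\]
and let $W$ be the set of real continuous $g$ on the torus with $\|g\|_\beta\le L$.

Let $n=N^d$ and $\mathcal X_n=\{0,1/N,\dots,(N-1)/N\}^d$. For a function $u$ on $\mathcal X_n$ write $\tilde u(j)=n^{-1}\sum_xu(x)e^{-2\pi ij\cdot x}$ and $|u|_n^2=n^{-1}\sum_x|u(x)|^2$. If $\|u\|_\beta<\infty$, then $\tilde u(j)=\sum_{k\in\Z^d}\hat u(j+Nk)$. The Cauchy--Schwarz inequality and $N^{-2\beta}\le1/n$ give
\begin{equation}\label{alias}
\sum_{j\in(-N/2,N/2]^d}|\tilde u(j)-\hat u(j)|^2\le\frac Mn\|u\|_\beta^2,\qquad
|u|_n^2\le2\|u\|^2+\frac Mn\|u\|_\beta^2.
\end{equation}
For a noise level $v>0$, define the bandwidth $h=h_n$ and the rate $r_n=r_n(v)$ by
\begin{equation}\label{rate}
r_n(v)=L^2h^{2\beta}=\frac{v}{n(2\pi h)^d}.
\end{equation}
Thus $r_n(v)=L^{2-2\kappa}\{v/((2\pi)^dn)\}^\kappa$ with $\kappa=2\beta/(2\beta+d)$. Note that $h\to0$, $Nh\to\infty$ and $nr_n\to\infty$.

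Let $\Lambda$ be the set of even measurable functions $\lambda:\R^d\to[0,1]$, and put
\[
b(\lambda)=\mathop{\rm ess\,sup}_\xi\frac{(1-\lambda(\xi))^2}{|\xi|^{2\beta}},\qquad
V(\lambda)=\sup_{t\in\R^d}\int\lambda(\xi)^2(1-\cos(t\cdot\xi))\,d\xi.
\]
By the Riemann--Lebesgue lemma, $\int\lambda^2\le V(\lambda)\le2\int\lambda^2$. The two constants in \eqref{ratio} are
\begin{equation}\label{const}
\Ci=\inf_{\lambda\in\Lambda}\Big\{b(\lambda)+\int\lambda^2\Big\},\qquad
\Cn=\inf_{\lambda\in\Lambda}\{b(\lambda)+V(\lambda)\}.
\end{equation}
They depend only on $\beta$ and $d$. Each $\lambda\in\Lambda\cap C_c^\infty$ defines a smoother of the form \eqref{lin},
\[
(Su)(x)=\sum_j\lambda(2\pi hj)\,\tilde u(j)\,e^{2\pi ij\cdot x},
\]
and $\|Su\|\le|u|_n$ for large $n$.

\head{Lemma 2.2.} \emph{Let $\lambda\in\Lambda\cap C_c^\infty$. Uniformly over $g\in W$ and over centred $(\zeta_x)_{x\in\mathcal X_n}$ with variances at most $v$ and nonpositive covariances,
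\[
E\|S(g+\zeta)-g\|^2\le\{b(\lambda)+V(\lambda)+o(1)\}\,r_n(v).
\]
If the $\zeta_x$ are uncorrelated, $V(\lambda)$ may be replaced by $\int\lambda^2$.}

\pf{Lemma 2.2} The risk equals $\|Sg-g\|^2+E\|S\zeta\|^2$. By \eqref{alias}, the first term is at most $b(\lambda)L^2h^{2\beta}+o(r_n)$. Put $A(y)=\sum_j\lambda(2\pi hj)^2\cos(2\pi j\cdot y)$ and $A_*=\min\{0,\min A\}$. Since $A-A_*\ge0$ and $A_*\le0$,
\[
n^2E\|S\zeta\|^2=\sum_{x,y}\Cov(\zeta_x,\zeta_y)\{A(x-y)-A_*\}+A_*\Var\Big(\sum_x\zeta_x\Big)\le nv\{A(0)-A_*\}.
\]
In the uncorrelated case the bound is $nvA(0)$. The function $T(t)=\int\lambda^2\cos(t\cdot\xi)\,d\xi$ decreases rapidly, so Poisson summation gives
\[
(2\pi h)^dA(y)=\sum_{k\in\Z^d}T((y+k)/h)=T(y/h)+o(1)
\]
uniformly on $[-1/2,1/2]^d$. Finally $\inf T\le0$ and $T(0)-\inf T=V(\lambda)$.\qed

Let $\mathcal P$ be the set of even continuous $p\ge0$ with compact support in $\R^d\setminus\{0\}$ and $\int|\xi|^{2\beta}p\le1$. Let $\mathcal S$ be the set of finite sums
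\[
s(\xi)=1-\sum_r\mu_r\cos(t_r\cdot\xi),\qquad t_r\ne0,\quad\mu_r\ge0,\quad s_{\min}:=1-\sum_r\mu_r>0.
\]
These will be the spectra of the signal and of the noise.

\head{Lemma 2.3.} \emph{Both infima in \eqref{const} are attained. Their values do not change if $\lambda$ is restricted to $\Lambda\cap C_c^\infty$. Moreover,}
\[
\Cn=\sup_{p\in\mathcal P,\,s\in\mathcal S}\int\frac{ps}{p+s},\qquad\Ci=\sup_{p\in\mathcal P}\int\frac p{p+1}.
\]

\pf{Lemma 2.3} Consider the convex set of pairs $(p,u)$, where $p\in\mathcal P$ and $u$ is even, continuous and compactly supported, with $0\le u\le s$ for some $s\in\mathcal S$. The functional
\[
\int\{(1-\lambda)^2p+\lambda^2u\}
\]
is affine in $(p,u)$. It is convex and weak$^*$ lower semicontinuous in $\lambda$ on the weak$^*$ compact convex set $\Lambda\subset L^\infty$. Its supremum over $(p,u)$ is $b(\lambda)+V(\lambda)$, and its minimum over $\lambda$ is $\int pu/(p+u)$, with $0/0=0$. Fan's minimax theorem \cite{Fa} gives attainment and the formula for $\Cn$. For $\Ci$, allow only $s\equiv1$.

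Put $\pi_a(\xi)=(1-a|\xi|^\beta)_+$. Then $b(\lambda)\le a^2$ if and only if $\lambda\ge\pi_a$ a.e. Let $\lambda$ be a minimizer and $a^2=b(\lambda)$; here $a>0$ because $\lambda\in L^2$. Convolve
\[
\max\{\lambda(\xi)1_{\{|\xi|\le1/\delta\}},\ (1-a(|\xi|-\delta)_+^\beta)_+\}
\]
with an even smooth probability density supported in $\{|\xi|\le\delta\}$. The result lies in $\Lambda\cap C_c^\infty$, is at least $\pi_a$, and tends to $\lambda$ in $L^2$ as $\delta\to0$. Both $V(\lambda)$ and $\int\lambda^2$ are continuous in $L^2$, which proves the remaining assertion.\qed

For $d=1,2$ define
\[
\beta_d=\sup\{\beta>0:(1-|\xi|^\beta)_+^2\text{ is positive definite on }\R^d\}.
\]
The facts about these functions used below are classical \cite{As,Go,Ku}; short proofs are included.

\head{Lemma 2.4.} \emph{We have $1\le\beta_2\le\beta_1<2$. For $\beta>d/2$ we have $\Cn\ge\Ci$, with equality if and only if $d\le2$ and $\beta\le\beta_d$.}

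\pf{Lemma 2.4} The inequality follows from $V(\lambda)\ge\int\lambda^2$. The function $a^2+\int\pi_a^2=a^2+a^{-d/\beta}\int\pi_1^2$ has a unique minimizer $a$, so $\pi_a$ is the unique minimizer for $\Ci$. Since $\Cn$ is attained, equality holds if and only if $V(\pi_a)=\int\pi_a^2$. This says that $k_\beta(\xi)=(1-|\xi|^\beta)_+^2$ has a nonnegative Fourier transform, that is, $k_\beta$ is positive definite.

The set of such $\beta>0$ is closed under positive limits. It also contains every $\beta'<\beta$ along with $\beta$. Indeed, $k(u)=(1-u^{\beta'/\beta})^2$ has $k(1)=k'(1)=0$, $k''(1)>0$ and $k'''\le0$ on $(0,1)$. Taylor's formula at $u=1$ gives
\[
k_{\beta'}(\xi)=\tfrac12k''(1)k_\beta(\xi)+\tfrac12\int_0^1|k'''(u)|\,(u-|\xi|^\beta)_+^2\,du,
\]
a positive mixture of dilates of $k_\beta$.

The function $k_1$ is positive definite for $d\le3$ \cite{As}. The function $k_2$ never is, since its transform is a multiple of $|t|^{-d/2-2}J_{d/2+2}(|t|)$, and the Bessel function changes sign. Positive definiteness passes to subspaces. So it remains to exclude $\beta>1$ when $d=3$.

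In that case the transform at radius $t$ has the sign of $\int_0^1q(r)\sin(tr)\,dr$, where $q(r)=r(1-r^\beta)^2$. We have $q(0)=q(1)=q'(1)=q''(0)=0$, $q''(1)=2\beta^2$ and $q'''\in L^1(0,1)$. Three integrations by parts show that the integral is $t^{-3}\{2\beta^2\cos t+o(1)\}$ as $t\to\infty$. Hence it changes sign.\qed

The next lemma reduces the NQD property to an inequality for covariances of counts.

\head{Lemma 2.5.} \emph{Let $m\ge2$ be fixed, let $0=C_0\le C_1\le\dots\le C_K=m$ be random integers, and put $H_i=EC_i/m$. Draw $C_i-C_{i-1}$ independent uniform points from $((i-1)/K,i/K)$ for each $i$, and list all points in uniformly random order as $U_1,\dots,U_m$. The distribution function of $U_k$ interpolates the values $H_i$ linearly. For $k\ne l$ and $i\le i'$,
\[
\Cov(1_{\{U_k\le i/K\}},1_{\{U_l\le i'/K\}})=\frac{\Cov(C_i,C_{i'})-mH_i(1-H_{i'})}{m(m-1)}.
\]
At other thresholds the covariance is obtained by bilinear interpolation.}

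\pf{Lemma 2.5} The joint probability is $E\{C_i(C_{i'}-1)\}/\{m(m-1)\}$, and the marginal probabilities are $H_i$ and $H_{i'}$. The density of $(U_k,U_l)$ is constant on each of the $K^2$ squares.\qed

Call a family of densities \emph{regular} if the square root of the density is continuously differentiable in $L^2$ as a function of the parameter.

\head{Lemma 2.6.} (van Trees inequality \cite{GS,GL}) \emph{Consider a regular family on an open interval, with Fisher information at most $I_0$. Let the prior have a smooth density, compactly supported in that interval, with Fisher information $I_1$. Then every estimator, possibly randomized, has Bayes mean squared error at least $1/(I_0+I_1)$.}

\medskip
Let $\eps$ have density $f$, and let $\Psi$ be the set of functions $\psi$ with $\psi'\in C_c^\infty(\R)$. With $0/0=0$, the Fisher and antitonic informations are
\begin{equation}\label{info}
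I(f)=\sup_{\psi\in\Psi}\frac{(E\psi'(\eps))^2}{\Var\,\psi(\eps)},\qquad
i^*(f)=\sup_{\psi\in\Psi,\ \psi'\ge0}\frac{(E\psi'(\eps))^2}{\Var\,\psi(\eps)}.
\end{equation}
We use the following condition.

\medskip\noindent
$(A)$ The density $f$ is continuous. Outside some compact subset of $\{f>0\}$, it is locally absolutely continuous and $f'^2/f$ is integrable.

\medskip\noindent
Condition $(A)$ holds whenever $I(f)<\infty$. It requires no moments, and it allows $f$ to be nowhere differentiable on an interval.

\head{Lemma 2.7.} \emph{(1) \cite[Theorem 4.2]{HR}, \cite[Theorem 2]{FKXS} We have $I(f)<\infty$ if and only if $f$ is absolutely continuous and $\ell=-f'/f$ belongs to $L^2(f)$. In that case $I(f)=\int\ell^2f$, and $i^*(f)$ is the squared norm of the projection of $\ell$ on the cone of nondecreasing functions in $L^2(f)$. For absolutely continuous $f$, we have $i^*(f)=I(f)$ if and only if $f$ is log-concave.}

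\emph{(2) Under $(A)$ we have $0<i^*(f)<\infty$. There is a compact set $D\subset\{f>0\}$ such that, for each $\delta\in(0,1/2)$, one can write $f=f_0+q$, where $f_0$ is a density with $I(f_0)<\infty$, and $q$ is continuous, vanishes off $D$ and satisfies $|q|\le\delta f$. Moreover $i^*(f_0)\le(1+\delta)^2(1-\delta)^{-1}i^*(f)$.}

\pf{Lemma 2.7(2)} Take a smooth $0\le\chi\le1$ that equals one near the compact set in $(A)$ and has compact support $D\subset\{f>0\}$. Put $f_0=(1-\chi)f+\chi\bar f$, where $\bar f$ is smooth, $|\bar f-f|\le\delta f$ on $D$, and $\int\chi\bar f=\int\chi f$. Then $I(f_0)<\infty$ and $(1-\delta)f\le f_0\le(1+\delta)f$. For $\psi'\ge0$, these inequalities compare both $E\psi'(\eps)$ and $\Var\,\psi(\eps)=\min_cE(\psi(\eps)-c)^2$ under the two densities. This gives the stated bound, and also $i^*(f)\le Mi^*(f_0)<\infty$. Positivity is clear from \eqref{info}.\qed

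\subsection{Basic assumptions}

From now on the design points $x_{nk}$ run through $\mathcal X_n$, and we index the observations by them:
\[
Y_x=g(x)+\eps_x,\qquad x\in\mathcal X_n,\quad g\in W.
\]
For a class $\mathcal E$ of error laws, the minimax risk is
\[
R_n(\mathcal E)=\inf_{g_n}\ \sup_{g\in W}\ \sup_{\eps\in\mathcal E}E\|g_n-g\|^2,
\]
where the infimum is over all estimators. We consider the following classes.
\begin{itemize}
\item $\mathrm{NQD}(f)$, $\mathrm{PI}(f)$ and $\mathrm{IID}(f)$: each error has density $f$, and the errors are pairwise NQD, pairwise independent and independent, respectively.
\item $\mathrm{NQD}_\sigma$: the errors are centred and pairwise NQD, with variances at most $\sigma^2$, where $\sigma>0$. This is the moment assumption of \cite[Theorem 3.1]{SCZ}.
\item $\mathrm G_\sigma$: the errors are centred and jointly Gaussian, with variances $\sigma^2$ and nonpositive correlations.
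\end{itemize}
We write $a_n\sim b_n$ if $a_n/b_n\to1$.

\section{Main results}

\head{Theorem 3.1.} (Given error density) \emph{If $f$ satisfies $(A)$, then
\[
R_n(\mathrm{NQD}(f))\sim\Cn\,r_n\big(1/i^*(f)\big).
\]
The bound is attained, up to a factor arbitrarily close to one, by estimators
\begin{equation}\label{onestep}
g_n=S\big(g^0+\psi(Y-g^0)\big),
\end{equation}
where $\psi$ is bounded and nondecreasing and $g^0$ is a pilot estimator.}

\medskip
If only a bound on the variance is known, one constant serves for all the usual notions of negative dependence.

\head{Theorem 3.2.} (Given variance bound) \emph{If $\mathrm G_\sigma\subset\mathcal E\subset\mathrm{NQD}_\sigma$, then
\[
R_n(\mathcal E)\sim\Cn\,r_n(\sigma^2),
\]
and the same holds when the infimum is restricted to linear smoothers \eqref{lin}.}

\medskip
Vectors in $\mathrm G_\sigma$ are NA \cite{JP}. So Theorem 3.2 covers the NA errors of \cite{LJ}, the NOD errors of \cite{Ya} and the pairwise NQD errors of \cite{SCZ}. The next theorem shows that the loss comes from negative dependence, and not from the fact that only pairs are constrained. Its independent case with $I(f)<\infty$ is the classical bound recalled in Section 1.

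\head{Theorem 3.3.} (Pairwise independent errors) \emph{If $I(f)<\infty$, then
\[
R_n(\mathrm{PI}(f))\sim R_n(\mathrm{IID}(f))\sim\Ci\,r_n\big(1/I(f)\big).
\]
If $I(f)=\infty$, both risks are $o(n^{-2\beta/(2\beta+d)})$.}

\head{Corollary 3.1.} (The cost of negative dependence) \emph{Under $(A)$,
\[
\lim_{n\to\infty}\frac{R_n(\mathrm{NQD}(f))}{R_n(\mathrm{IID}(f))}=\frac{\Cn}{\Ci}\Big(\frac{I(f)}{i^*(f)}\Big)^{2\beta/(2\beta+d)}\in[1,\infty].
\]
The limit is one if and only if $f$ is log-concave, $d\le2$ and $\beta\le\beta_d$. It is infinite if and only if $I(f)=\infty$.}

\head{Example 3.1.} Let $\phi$ be the standard normal density.

(a) Take $f=\phi$ and $d=1$. Negative dependence costs nothing for $\beta=1$. For every $\beta\ge2$ it makes Pinsker's bound unattainable.

(b) For Cauchy errors $i^*(f)/I(f)\approx0.878$ \cite{FKXS}, so there is a loss for every $\beta$ and $d$.

(c) For $f(t)=\phi(t)(1+\frac12\sin\omega t)$, comparison with $\phi$ in \eqref{info} gives $i^*(f)\le9/2$, while $I(f)\to\infty$ as $\omega\to\infty$. So the loss is unbounded over smooth densities.

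(d) If $f(t)$ is proportional to $\phi(t)(1+\min\{|t|^{1/4},1\})$, then $(A)$ holds and $I(f)=\infty$. The rate under pairwise NQD errors is strictly slower than under independence.

\head{Remark 3.1.} The first factor in Corollary 3.1 is bounded. Taking $\lambda=\pi_a$ in \eqref{const} and optimizing over $a$ gives $\Cn/\Ci\le2^{2\beta/(2\beta+d)}$. Our estimators use $\beta$, $L$ and either $f$ or $\sigma$, but nothing about the dependence. For general $f$, the least favourable errors below are only shown to be pairwise NQD; we do not claim that they are NA.

\section{Proofs for main results}

We first prove the upper bounds. We then reduce the lower bounds to a finite dimensional statement (Lemma 4.1) and construct the errors that it requires (Lemmas 4.2 and 4.3).

\pf{the upper bounds} For Theorem 3.2, take $g_n=SY$ and apply Lemmas 2.2 and 2.3.

For Theorem 3.1, fix $v>1/i^*(f)$ and $\lambda\in\Lambda\cap C_c^\infty$. By \eqref{info} there is a nondecreasing $\psi\in\Psi$ with
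\[
E\psi(\eps)=0,\qquad E\psi'(\eps)=1,\qquad E\psi(\eps)^2\le v.
\]
All bounds below are uniform over $g\in W$ and over $\mathrm{NQD}(f)$.

\emph{The pilot estimator.} The function $\chi(t)=E\arctan(\eps+t)$ is smooth and $\chi'>0$. Since $\beta>d/2$, the set $W$ is compact in the uniform norm. Also, composition with a smooth function preserves boundedness in $\|\cdot\|_\beta$ \cite[Chapter 13]{Ta}, so $\|\chi\circ u\|_\beta\le M$ for $u\in W$.

Put $Y^\circ_x=\arctan Y_x$. The variables $Y^\circ_x-\chi(g(x))$ are bounded and centred, and have nonpositive covariances. Let $g^0$ be a measurable minimizer over $u\in W$ of
\[
\Xi(u)^2=\sum_{\langle j\rangle\le1/h}(h\langle j\rangle)^{-d/2}\big|\widetilde{Y^\circ}(j)-\widehat{\chi\circ u}(j)\big|^2.
\]
The weights sum to at most $Mh^{-d}$. So Lemma 2.1 and \eqref{alias} give $E\Xi(g)^2\le Mh^{-d}/n\le Mr_n$.

Let $\Delta=g-g^0$. We have $\Xi(g^0)\le\Xi(g)$, and $|\Delta|\le M|\chi\circ g-\chi\circ g^0|$ pointwise. Splitting the frequencies at $\langle j\rangle=k$ gives
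\[
\|\Delta\|^2\le M\{(hk)^{d/2}\,\Xi(g)^2+k^{-2\beta}\},\qquad1\le k\le1/h.
\]
With $k=1/h$ we get $E\|\Delta\|^2\le Mr_n$. With $k$ large and fixed, Markov's inequality gives $P(\|\Delta\|>a)=o(r_n)$ for each $a>0$. Fix $\beta'\in(d/2,\beta)$. By \eqref{alias} and the inequality $\|\Delta\|_{\beta'}\le\|\Delta\|^{1-\beta'/\beta}(2L)^{\beta'/\beta}$,
\begin{equation}\label{pilot}
E|\Delta|_n^2\le Mr_n,\qquad P(\|\Delta\|_{\beta'}>a)=o(r_n)\quad\text{for each }a>0.
\end{equation}

\emph{The scoring step.} By Taylor's formula,
\[
g^0(x)+\psi(Y_x-g^0(x))=g(x)+\psi(\eps_x)+z_x,\qquad z_x=\zeta_x\Delta(x)+O(\Delta(x)^2),
\]
where $\zeta_x=\psi'(\eps_x)-1$. The function $\psi'$ is a difference of two bounded nondecreasing functions. So Lemma 2.1 gives $E\|S(\zeta e^{2\pi ik\cdot x})\|^2\le Mr_n$ uniformly in $k\in\Z^d$. Expanding $\Delta$ in its Fourier series, we obtain
\[
\|S(\zeta\Delta)\|\le\|\Delta\|_{\beta'}\,\Xi_1,\qquad
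\Xi_1^2=\sum_k\langle k\rangle^{-2\beta'}\|S(\zeta e^{2\pi ik\cdot x})\|^2,\qquad E\Xi_1^2\le Mr_n.
\]
This step needs no independence between $\Delta$ and $\zeta$. The quadratic term contributes at most $M\|\Delta\|_\infty|\Delta|_n\le M\|\Delta\|_{\beta'}|\Delta|_n$ to $\|Sz\|$. Also $\|Sz\|\le|z|_n\le M$ always. Hence, by \eqref{pilot},
\[
E\|Sz\|^2\le Ma^2r_n+MP(\|\Delta\|_{\beta'}>a)\le Ma^2r_n+o(r_n).
\]
Since $a$ is arbitrary, $E\|Sz\|^2=o(r_n)$. The variables $\psi(\eps_x)$ have nonpositive covariances. By Lemma 2.2, the risk of \eqref{onestep} is therefore at most $\{b(\lambda)+V(\lambda)+o(1)\}r_n(v)$. Now apply Lemma 2.3 and let $v\downarrow1/i^*(f)$.

For Theorem 3.3, take any $v>1/I(f)$, where $1/\infty=0$, and do not require $\psi$ to be monotone. Under $\mathrm{PI}(f)$ the $\psi(\eps_x)$ are uncorrelated. The same proof gives $R_n(\mathrm{PI}(f))\le(\Ci+o(1))r_n(v)$, and we let $v\downarrow1/I(f)$.\qed

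For the lower bounds we describe the experiment on one small cube, rescaled to $[0,1)^d$. Let $(e_j)_{j\ne0}$ be the real trigonometric orthonormal system, in which $e_j$ and $e_{-j}$ are $\sqrt2$ times the cosine and the sine of frequency $\pm j$. Given $s\in\mathcal S$ and $\eta\in(0,1)$, fix a smooth $0\le w\le1$ with compact support in $(0,1)^d$. We require the volume $\omega$ of $\{w\ne1\}\cap[0,1)^d$ to satisfy $\omega\le\eta$ and
\begin{equation}\label{window}
\big\{s(\xi)^{-1/2}+(2\omega/s_{\min})^{1/2}\big\}^2\le(1+\eta)/s(\xi)\quad\text{for all }\xi.
\end{equation}
Let $B>0$ exceed every $2|t_r|$. Let $\mathcal J\subset\Z^d\setminus\{0\}$ be finite, and let $\Theta\subset\R^{\mathcal J}$ be a bounded open box. For large real $\nu$, let $\mathcal Y$ be the intersection of $[0,1)^d$ with any translate of $\nu^{-1/d}\Z^d$, so that $|\mathcal Y|\sim\nu$. Put
\[
\varphi_j=we_j,\qquad g_\theta=\nu^{-1/2}\sum_{j\in\mathcal J}\theta_j\varphi_j,\qquad s_j=s(2\pi j/B).
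\]
We say that $\mathcal E$ \emph{imitates} $(v,s)$ if, for all such $\eta,w,B,\mathcal J,\Theta$, all large $\nu$ and all translates, there are laws $P_\theta$, $\theta\in\Theta$, for $(Y_y)_{y\in\mathcal Y}$ with the following two properties.
\begin{itemize}
\item[(i)] Under $P_\theta$, the law of $(Y_y-g_\theta(y))_{y\in\mathcal Y}$ belongs to $\mathcal E$.
\item[(ii)] $P_\theta\ge(1-\eta)P'_\theta$, where $(P'_\theta)$ is obtained from a regular family by a randomization not depending on $\theta$. The Fisher information of this regular family for $\theta_j$ is at most $(1+2\eta)/(vs_j)$ throughout $\Theta$.
\end{itemize}

\head{Lemma 4.1.} \emph{Suppose that $\mathcal E$ imitates $(v,s)$ and is closed under joining independent vectors. Then for every $p\in\mathcal P$,}
\[
\liminf_{n\to\infty}\frac{R_n(\mathcal E)}{r_n(v)}\ge\int\frac{ps}{p+s}.
\]

\pf{Lemma 4.1} Fix $\eta$, then $w$, then a large $B$. Put $p_j=p(2\pi j/B)$ and $\mathcal J=\{j:p_j>0\}$. Let $H=1/\lfloor1/(Bh)\rfloor\sim Bh$ and $\nu=nH^d\to\infty$. Cut the torus into $H^{-d}$ cubes of side $H$. After rescaling, the design points of each cube form a set $\mathcal Y$ as above.

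By smoothly truncating the normal density, choose a smooth, symmetric, compactly supported density with variance one and Fisher information at most $1+\eta$. Let the variables $\theta_j/\{(1-\eta)vp_j\}^{1/2}$ be independent with this density, and let $\Theta$ contain the support of $\theta$. Independently on each cube, draw $\theta$, let $g$ be the rescaled $g_\theta$, and draw the observations from $P_\theta$. Given $g$, the error law belongs to $\mathcal E$.

\emph{The prior concentrates on $W$.} By Riemann sums, the function $\nu^{-1/2}\varphi_j$, placed on one cube, has squared $\|\cdot\|_\beta$ norm
\[
n^{-1}H^{-2\beta}\Big\{\int_{\R^d}|2\pi z|^{2\beta}|\hat\varphi_j(z)|^2dz+o(1)\Big\},
\]
where $\hat\varphi_j(z)=\int\varphi_j(y)e^{-2\pi iz\cdot y}dy$. We have $|\hat\varphi_j(z)|=|\hat w(z-j)\pm\hat w(z+j)|/\sqrt2$, and $\hat w$ decreases rapidly. So the integral is at most $(1+o(1))|2\pi j|^{2\beta}$ as $|j|\to\infty$. Moreover $\min_{\mathcal J}|j|\to\infty$ as $B\to\infty$. By \eqref{rate},
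\[
\limsup_nE\|g\|_\beta^2\le(1-\eta+o_B(1))L^2\Big(\frac{2\pi}B\Big)^d\sum_jp_j\Big|\frac{2\pi j}B\Big|^{2\beta}\le(1-\eta/2)L^2
\]
for large $B$.

Let $\vartheta$ be the vector of all coefficients on all cubes; it has $O(h^{-d})$ entries. For each integer $k\ge0$, disjointness of the cubes gives $\|g\|_k^2\le Mn^{-1}H^{-2k}|\vartheta|^2$. By H\"older's inequality this also holds for $k=\beta$. Thus $\|g\|_\beta^2$ is a quadratic form in $\vartheta$ with operator norm $O(h^d)$. The entries of $\vartheta$ are independent, centred and bounded, so the variance of this form is $O(h^d)$. Hence $P(g\notin W)\to0$.

On the support of the prior, $|g|\le M\nu^{-1/2}$. Truncating an estimator at this level does not increase its loss there, and makes the loss $O(1/\nu)=O(r_n)$. So $R_n(\mathcal E)$ is at least the Bayes risk minus $o(r_n)$.

\emph{The Bayes risk.} Fix a cube and put $u=\sum_j\theta_je_j$. The loss on this cube is $n^{-1}\|u_n-wu\|^2$, where $u_n$ is $\nu^{1/2}$ times the rescaled estimator. Let $\hat\theta_j$ be the inner product of $u_n1_{\{w=1\}}$ with $e_j$. By Bessel's inequality,
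\[
\sum_jE(\hat\theta_j-\theta_j)^2\le E\|u_n-wu\|^2+E\int_{\{w\ne1\}}u^2\le E\|u_n-wu\|^2+2\eta v\sum_jp_j.
\]
The data from other cubes act as independent randomization. Use (ii), and apply Lemma 2.6 conditionally on the other coordinates of $\theta$. This gives
\[
E(\hat\theta_j-\theta_j)^2\ge\frac{(1-\eta)^2}{1+2\eta}\,v\,\frac{p_js_j}{p_j+s_j}.
\]
Sum over the cubes and use $H^{-d}v/n\sim(2\pi/B)^dr_n(v)$. Letting $n\to\infty$ and then $B\to\infty$, we get
\[
\liminf_n\frac{R_n(\mathcal E)}{r_n(v)}\ge\frac{(1-\eta)^2}{1+2\eta}\int\frac{ps}{p+s}-2\eta\int p.
\]
Finally let $\eta\to0$.\qed

\head{Lemma 4.2.} \emph{The class $\mathrm G_\sigma$ imitates $(\sigma^2,s)$ for every $s\in\mathcal S$. If $I(f)<\infty$, then $\mathrm{IID}(f)$ imitates $(1/I(f),1)$.}

\pf{Lemma 4.2} Let $\mathbb A=\prod_{i=1}^d\Z/Q_i\Z$, where all $Q_i\to\infty$. Let $y_a$, $a\in\mathbb A$, be points with $y_a=(a_i/Q_i)_i+o(1)$ uniformly. Let $\tau_r$ be the shift operator on $\R^{\mathbb A}$ by $(\lfloor Q_it_{ri}/B\rfloor)_i$, and put
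\[
\Sigma=\mathrm{Id}-\tfrac12\sum_r\mu_r(\tau_r+\tau_r^{-1}).
\]
Eventually none of the shifts is trivial. Then $\Sigma$ has unit diagonal, nonpositive entries off the diagonal, and eigenvalues at least $s_{\min}$. The vector with entries $e_j((a_i/Q_i)_i)$ has squared length $|\mathbb A|$, and is an eigenvector with eigenvalue $s_j+o(1)$. Its squared distance from $\Phi_j=(\varphi_j(y_a))_a$ is at most $(2\omega+o(1))|\mathbb A|$. By the triangle inequality and \eqref{window},
\begin{equation}\label{gauss}
\Phi_j^{\top}\Sigma^{-1}\Phi_j\le(1+\eta+o(1))\,|\mathbb A|/s_j.
\end{equation}

Identify the rectangular grid $\mathcal Y$ with such a group $\mathbb A$, and take errors with law $N(0,\sigma^2\Sigma)$. The information for $\theta_j$ is $\Phi_j^\top\Sigma^{-1}\Phi_j/(\nu\sigma^2)$, which proves the first assertion. For independent errors the information is $I(f)\nu^{-1}\sum_y\varphi_j(y)^2\le I(f)+o(1)$.\qed

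\head{Lemma 4.3.} \emph{Under $(A)$, the class $\mathrm{NQD}(f)$ imitates $(1/i^*(f),s)$ for every $s\in\mathcal S$.}

\pf{Lemma 4.3} Each observation will be taken at random from one of three sources. The main source is driven by a Gaussian field. The second carries the rough part of $f$, and the third makes the marginal laws exact. All $o(1)$ terms refer to $\nu\to\infty$ and are uniform in $\theta\in\Theta$, in the design points and in the translate. Note that $|g_\theta|\le M\nu^{-1/2}$.

\emph{Step 1. Discretizing the score.} Take $D$ from Lemma 2.7, and a compact neighbourhood $D'\subset\{f>0\}$ of $D$. Choose $u_0>0$ such that the distribution function of $f$ lies in $[2u_0,1-2u_0]$ on $D'$. Fix a small $\alpha>0$, and then $0<\delta<\alpha/16$; further smallness conditions appear in Steps 3 and 5. Write $f=f_0+q$ as in Lemma 2.7. Let $F_0$ be the distribution function of $f_0$, and let $\ell=-f_0'/f_0$.

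Let $\ell_K$ be the step function obtained by averaging $\ell\circ F_0^{-1}$ over $K$ equal subintervals of $(0,1)$. Let $\ell_K^*$ be its projection on the nondecreasing functions in $L^2(0,1)$. This projection is bounded, since truncation at $\pm\|\ell_K\|_\infty$ cannot increase its distance from $\ell_K$. Put
\[
\gamma=\int_0^1(\ell_K^*)^2,\qquad J(u)=\int_u^1\ell_K,\qquad J^*(u)=\int_u^1\ell_K^*.
\]
The function $J$ is piecewise linear, vanishes at $0$ and $1$, and satisfies $J(i/K)=f_0(F_0^{-1}(i/K))\ge0$ for $0<i<K$. The residual $\ell_K-\ell_K^*$ has nonpositive inner product with every nondecreasing function. Testing it against $\pm1$ and $1_{(u,1)}$ gives
\begin{equation}\label{major}
\int_0^1\ell_K^*=0,\qquad0\le J\le J^*.
\end{equation}
As $K\to\infty$, we have $\ell_K\circ F_0\to\ell$ in $L^2(f_0)$, and $\gamma\to i^*(f_0)$ by Lemma 2.7(1). Fix $K$ with
\[
0<\gamma\le(1+\delta)i^*(f_0),\qquad\int(\ell-\ell_K\circ F_0)^2f_0<\delta^2.
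\]

For $c>0$ put $G=\{f_0>c\}$, $c_G=\int_Gf_0$ and $f_1=f_01_G/c_G$. Let $F_1$ be the distribution function of $f_1$, and put $\ell_1=\ell_K\circ F_1$. As $c\to0$, we have $c_G\to1$ and $F_1\to F_0$ uniformly. By dominated convergence we can fix $c$ such that $D'\subset G$, $u_0\le F_1\le1-u_0$ on $D'$, and
\begin{equation}\label{approx}
\frac{1-\alpha}{c_G}\le1-\frac{3\alpha}4,\qquad
\int_{G^c}\ell^2f_0\le\delta^2,\qquad\int_G(\ell-\ell_1/c_G)^2f_0\le\delta^2.
\end{equation}
For the bound on $F_1$, note that $f_0$ and $f$ have the same distribution function at the extreme points of $D'$.

\emph{Step 2. The main source.} Cut $[0,1)^d$ into $Q^d$ cells of side $1/Q$, where $Q=\lfloor\nu^{1/(2d)}\rfloor$. Cell $a$ has corner $y_a=a/Q$ and contains $m_a\sim\nu/Q^d\to\infty$ design points. Put $m=\max_am_a$. Let $\Gamma\sim N(0,\Sigma)$, with $\Sigma$ as in Lemma 4.2 for $Q_1=\dots=Q_d=Q$, and put
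\[
X_a=\frac{g_\theta(y_a)}{1-2\alpha}+\Big(\frac{1-\alpha}{m\gamma}\Big)^{1/2}\Gamma_a.
\]
Let $\bar X_a$ be $X_a$ truncated to $[-c_0,c_0]$, where $c_0=1/(2\|\ell_K\|_\infty)$. Then
\begin{equation}\label{trunc}
E\bar X_a=o(1),\qquad\Var\,\bar X_a\le\frac{1-\alpha}{m_a\gamma},\qquad
\frac{\partial E\bar X_a}{\partial\theta_j}=\frac{P(|X_a|<c_0)\,\varphi_j(y_a)}{(1-2\alpha)\sqrt\nu},
\end{equation}
and $P(|X_a|<c_0)\to1$.

Let $O_a$ and $O_{ai}$ be uniform on $(0,1)$, independent of each other and of $\Gamma$. Put
\[
N_a(u)=1_{\{O_a\le u\}}-u+J^*(u)\,\ell_K^*(O_a)/\gamma.
\]
These variables are bounded and centred. Since $\int_0^u\ell_K^*=-J^*(u)$,
\[
\Cov(N_a(u),N_a(u'))=u(1-u')-J^*(u)J^*(u')/\gamma,\qquad u\le u'.
\]
Define $C_{a0}=0$, $C_{aK}=m_a$, and for $u=i/K$ with $0<i<K$,
\[
C_{ai}=\Big\lfloor m_a\{u-\bar X_aJ(u)\}+\sqrt{(1-\alpha)m_a}\,N_a(u)+O_{ai}\Big\rfloor.
\]
The increments in $i$ are at least $m_a/(2K)-O(\sqrt{m_a})$, so they are positive for large $\nu$. Given all the counts, apply Lemma 2.5 independently in each cell. This assigns a variable $U_y$ to each design point $y$.

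The rounding is unbiased. So for $y$ in cell $a$, the variable $U_y$ has distribution function $u-(E\bar X_a)J(u)$, and $F_1^{-1}(U_y)$ has density $f_1\{1+(E\bar X_a)\ell_1\}$.

We claim that $(U_y)$ is pairwise NQD. By bilinear interpolation, it suffices to consider thresholds $u=i/K\le u'=i'/K$ in $(0,1)$. For points in different cells $a$ and $a'$, the covariance of the two indicators is
\[
J(u)J(u')\Cov(\bar X_a,\bar X_{a'})\le0,
\]
by Lemma 2.1 and \eqref{major}. Within a cell, the rounding errors are conditionally independent and have variance at most $1/4$. So \eqref{major} and \eqref{trunc} give
\begin{align*}
\Cov(C_{ai},C_{ai'})&\le(1-\alpha)m_a\Big\{\frac{J(u)J(u')}\gamma+u(1-u')-\frac{J^*(u)J^*(u')}\gamma\Big\}+\frac14\\
&\le(1-\alpha)m_a\,u(1-u')+\frac14.
\end{align*}
The term subtracted in Lemma 2.5 is $m_a\{u(1-u')+o(1)\}$, and $u(1-u')\ge K^{-2}$. This proves the claim for large $\nu$.

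\emph{Step 3. The rough part.} Put $q_y=q(\cdot-g_\theta(y))-q$. This function has integral zero, tends to zero uniformly, and vanishes off $D'$ for large $\nu$. Hence $f_1+\alpha^{-2}q_y$ is a density for large $\nu$.

Independently of Step 2, toss one coin with probability $\alpha$ of heads. On heads, draw independent $T_y$ with densities $f_1+\alpha^{-2}q_y$. On tails, let $(T_y)$ be the image under $F_1^{-1}$ of a Latin hypercube sample, that is, the sample of Lemma 2.5 with $|\mathcal Y|$ intervals and one point in each. Unconditionally, $T_y$ has density $f_1+q_y/\alpha$.

Let $\Pi_y(t)=\int_{-\infty}^tq_y=-\int_{t-g_\theta(y)}^tq$. For $y\ne y'$,
\[
\Cov(1_{\{T_y\le t\}},1_{\{T_{y'}\le t'\}})=(1-\alpha)\big\{c(t,t')+\alpha^{-3}\Pi_y(t)\Pi_{y'}(t')\big\},
\]
where $c(t,t')$ is the covariance given tails. By Lemma 2.5, $c(t,t')\le0$ everywhere, and $c(t,t')\le-u_0^2/(2\nu)$ on $D'\times D'$ for large $\nu$. The function $\Pi_y$ vanishes off $D'$ for large $\nu$, and
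\[
|\Pi_y|\le\delta\|f\|_\infty|g_\theta(y)|\le M\delta\nu^{-1/2},
\]
with $M$ independent of $\alpha$ and $\delta$. We require $M^2\delta^2\le\alpha^3u_0^2/2$. Then $(T_y)$ is pairwise NQD.

\emph{Step 4. Exact marginals.} For $y$ in cell $a$, define
\[
\rho_y=f_0(\cdot-g_\theta(y))+q-(1-\alpha)f_1-(1-2\alpha)(E\bar X_a)f_1\ell_1.
\]
Its integral is $\alpha$. Off $G$ it equals $f_0(\cdot-g_\theta(y))\ge0$. On $G$ we have $f_0(\cdot-g_\theta(y))=(1+o(1))f_0$ by uniform continuity, and $|q|\le2\delta f_0\le\alpha f_0/8$. So \eqref{approx} gives, for large $\nu$,
\begin{equation}\label{floor}
\rho_y\ge\alpha f_0/2\quad\text{on }G.
\end{equation}

Let the variables $Z_y$ be independent of each other and of Steps 2 and 3. Each $Z_y$ equals a symbol $*_1$ with probability $1-2\alpha$, equals a symbol $*_2$ with probability $\alpha$, and is otherwise real, with subdensity $\rho_y$. Put
\[
Y_y=\begin{cases}F_1^{-1}(U_y),&Z_y=*_1,\\ T_y,&Z_y=*_2,\\ Z_y,&Z_y\in\R,\end{cases}
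\]
and let $P_\theta$ be the law of $(Y_y)$. The density of $Y_y$ is
\[
(1-2\alpha)f_1\{1+(E\bar X_a)\ell_1\}+\alpha f_1+q_y+\rho_y=f(\cdot-g_\theta(y)).
\]
For $y\ne y'$, the covariance of $1_{\{Y_y\le t\}}$ and $1_{\{Y_{y'}\le t'\}}$ is $(1-2\alpha)^2$ times the corresponding covariance for the first source, plus $\alpha^2$ times that for the second. Both are nonpositive. This proves (i).

\emph{Step 5. The information.} Let $P'_\theta$ be the law of $(Y_y)$ given tails, so that $P_\theta\ge(1-\alpha)P'_\theta$. Given tails, $(Y_y)$ is obtained from $(X_a)$ and $(Z_y)$ by a randomization that does not involve $\theta$. The laws of $(X_a)$ and of the $Z_y$ form regular families. For $Z_y$, this follows on $G$ from \eqref{floor} and $f_0'\in L^2(\R)$, and off $G$ from $I(f_0)<\infty$. By independence, their informations add.

By \eqref{gauss} and $mQ^d\sim\nu$, the information of $(X_a)$ for $\theta_j$ is at most
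\[
\frac{(1+\eta+o(1))\,\gamma}{(1-\alpha)(1-2\alpha)^2s_j}.
\]
By \eqref{trunc} and $\varphi_j(y_a)=\varphi_j(y)+o(1)$,
\[
\sqrt\nu\,\frac{\partial\rho_y}{\partial\theta_j}=-\varphi_j(y)f_0'(\cdot-g_\theta(y))-(\varphi_j(y)+o(1))f_1\ell_1.
\]
Translation is continuous on $f_0'\in L^2(\R)$, and $f_0>c$ on $G$. So the right side equals $\varphi_j(y)(\ell-\ell_1/c_G)f_0+o(1)$ in $L^2(G,dt/f_0)$. Off $G$ we use continuity of translation on $f_0'^2/f_0\in L^1(\R)$. With \eqref{approx} and \eqref{floor}, this gives
\[
\nu\int\frac{(\partial\rho_y/\partial\theta_j)^2}{\rho_y}\le\varphi_j(y)^2\Big(\frac{2\delta^2}\alpha+\delta^2\Big)+o(1).
\]
Now $\varphi_j^2\le2$, $|\mathcal Y|\sim\nu$ and $\gamma\le(1+\delta)^3(1-\delta)^{-1}i^*(f)$. So the total information for $\theta_j$ is at most
\[
\frac{(1+\eta)(1+\delta)^3}{(1-\alpha)(1-2\alpha)^2(1-\delta)}\,\frac{i^*(f)}{s_j}+\frac{6\delta^2}\alpha+o(1).
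\]
Recall that $s_j\le2$. If first $\alpha\le\eta$ and then $\delta$ are chosen small enough, this is at most $(1+2\eta)i^*(f)/s_j$ for large $\nu$. This proves (ii).\qed

\pf{Theorems 3.1--3.3} The upper bounds were proved above. The classes $\mathrm{NQD}(f)$, $\mathrm G_\sigma$ and $\mathrm{IID}(f)$ are closed under joining independent vectors. Apply Lemma 4.1, with Lemma 4.3 for the first class and Lemma 4.2 for the other two. Taking the supremum over $p$, and over $s$ for the first two classes, gives the lower bounds by Lemma 2.3. The remaining assertions follow because $R_n(\mathcal E)$ increases with $\mathcal E$.\qed

\pf{Corollary 3.1} The limit follows from Theorems 3.1 and 3.3, since $r_n(v)$ is proportional to $v^\kappa$. Both factors are at least one. Lemma 2.4 says when the first equals one. By Lemma 2.7, the second equals one exactly when $f$ is log-concave; here we use that a continuous log-concave density is absolutely continuous. Since $0<i^*(f)<\infty$, the limit is infinite exactly when $I(f)=\infty$.\qed

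\end{document}
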